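# RepElim: Minimax Per-Task and Group Regret for Heterogeneous Multi-Task Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared low-rank representation lowers the total regret of related bandit tasks, but a bound on the total does not say which tasks gain. We consider $T$ concurrent linear bandits with horizon $N$ on an arbitrary fixed action set, whose $d$-dimensional reward parameters form a well-conditioned matrix of rank $r$. We determine, up to logarithmic factors, all guarantees that can hold simultaneously for the average regret of the worst $k$ tasks, $k=1,\dots,T$. The optimal guarantees form the one-parameter family

$$\min\Big\{N,\; a+r\sqrt N+dN\sqrt{\tfrac{r}{(k+r)N+aT}}\Big\},\qquad a\ge 0 .$$

Our algorithm, RepElim, attains every member of this family, and no algorithm does better. In particular, the minimax regret of the worst task is $\min\{N,\,d\sqrt N,\,r\sqrt N+(d^2rN^2/T)^{1/3}\}$, and improving on the independent-learning rate for every task forces total regret linear in $N$. For finite action sets we obtain the corresponding sharp rates in polynomial time. The main tool is a per-task confidence set that stays valid when the tasks sample from different, arbitrary designs.

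## 1. Introduction

Multi-task representation learning pools data from related problems to estimate a common low-dimensional structure. In bandit problems these data are not free. An action that reveals what one task needs to know may be a poor action for the task that plays it.

For example, a recommender system can serve most of its users well while a few users with unusual tastes learn as slowly as they would alone. The others could help by trying items that they dislike. Total regret, the standard criterion, does not show whether this help is given or what it would cost.

RepUCB, proposed by Lin and Moothedath [1], suggests a stronger goal. It explores at random, freezes an estimated representation, and gives each task its own confidence set, so its optimistic phase can be analyzed task by task. However, its regret theorem needs a number of exploration samples that is linear in the horizon. This raises three questions. What is the best regret that can be promised to every task? Is the linear exploration cost necessary? Does freezing the representation lose anything?

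**Contributions:** We answer these questions by characterizing the achievable values of $G_k$, the average expected regret of the worst $k$ tasks, for all $k$ at once.

- Theorem 3.4 gives per-task confidence sets under arbitrary task-dependent designs. They require no non-convex estimation.
- Theorem 3.5 bounds every $G_k$ for RepElim as a function of its exploration length.
- Theorem 4.2 gives matching lower bounds for every horizon and all $d,T\ge 2r$.

Thus RepElim, with a suitable exploration length, matches or improves all the guarantees of any given algorithm, up to logarithmic factors. The two extreme cases are below, with per-task regret capped at $N$.

| Minimax rate | General action sets | Finite action sets |
|---|---|---|
| Worst task | $\min\{d\sqrt N,\ r\sqrt N+(d^2rN^2/T)^{1/3}\}$ | $\min\{\sqrt{dN},\ \sqrt{rN}+(drN^2/T)^{1/3}\}$ |
| Total | $rT\sqrt N+d\sqrt{rNT}$ | $T\sqrt{rN}+\sqrt{drNT}$ |

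A linear exploration cost is necessary if every task is to gain. Freezing loses nothing for the worst task.

**Related Work:** Solving the tasks independently gives regret $\widetilde O(d\sqrt N)$ per task [2]. Yang et al. [3] proved the total lower bound $\Omega(rT\sqrt N+d\sqrt{rNT})$, and [5] matched it on the unit ball with diverse tasks. The finite-action total rate appears in [3, 6] for random contexts that supply exploration. Hu et al. [4] obtain $\widetilde O(T\sqrt{drN}+d\sqrt{rNT})$ with a non-convex oracle. Unlike us, they allow adversarial action sets and need no task diversity. Sequentially arriving tasks are treated in [7]. The total bound $\widetilde O(\sqrt{drNT})$ of [1] concerns noise variance of order $1/T$; at unit variance that bound is at least of order $T\sqrt{drN}$.

For standard-basis actions, Jain and Pal [8] obtain $N^{2/3}$ regret from entrywise matrix completion, and $\sqrt N$ average regret at rank one. Related entrywise estimates are used in [9]. Who bears the cost of exploration is studied for other models in [10, 11]. To our knowledge, neither the worst-task rate nor its trade-off with total regret was known for a shared representation.

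We borrow linearization around a low-rank estimate from [12], optimism through inflated Gaussian perturbations from [13], and design-based elimination from [14]. Our design criterion is a form of Atkinson's DT-optimality [15], and our median is the one in [16]. Costly but informative actions also drive the $N^{2/3}$ lower bound for sparse bandits [17]. The new step in our upper bound is to use perturbed estimates to certify the linearization error separately for each task.

## 2. Problem Formulation and Notations

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_r$ for the $r$-th singular value, and $e_j$ for a standard basis vector. Matrices carry the trace inner product. A *design* $\pi$ is a finitely supported distribution on actions, and $\Sigma_\pi=\mathbb E_\pi xx^\top$. We identify $\theta\in\mathbb R^d$ with the function $x\mapsto x^\top\theta$, and $\|\cdot\|_\pi$ is the $L^2(\pi)$ norm. The letters $c,C$ denote positive universal constants.

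**Problem Setting:** The action set $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. In round $n\le N$, the learner selects $x_{n,t}\in\mathcal X$ for every task $t\le T$ and then observes $y_{n,t}=x_{n,t}^\top\theta_t^\star+\eta_{n,t}$. Define

$$R_t=\mathbb E\sum_{n=1}^N\Big(\max_{x\in\mathcal X}x^\top\theta_t^\star-x_{n,t}^\top\theta_t^\star\Big),\qquad G_k=\max_{|S|=k}\frac1k\sum_{t\in S}R_t .$$

Then $G_1$ is the worst-task regret, $TG_T$ is the total regret, and $G_k$ is non-increasing in $k$.

**Assumption 2.1.** The matrix $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]$ has known rank $r$, and $|x^\top\theta_t^\star|\le1$ for all $x\in\mathcal X$ and all $t$.

**Assumption 2.2.** The noise variables are independent, centered and 1-sub-Gaussian.

**Assumption 2.3.** The projection of each $e_t$ onto the row space of $\Theta^\star$ has norm at most $\mu\sqrt{r/T}$. The learner knows a design $\rho$ and a number $\nu$ with $\sigma_r(\Sigma_\rho^{1/2}\Theta^\star)^2\ge T/\nu$.

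Here $\rho$ is the distribution used for random exploration, $\mu\ge1$ is the incoherence, and $\nu$ plays the role of the noise-to-signal ratio in [1]. If $\rho$ is isotropic, the $\|\theta_t^\star\|$ have constant order, and the condition number is bounded, then $\mu=O(1)$ and $\nu=O(r)$. Proposition 3.6 shows how to find a design when none is given.

We treat two settings together.

- In the *general setting*, put $p_\circ=p^2$ for any dimension $p$, and $K=1$.
- In the *finite setting*, assume $|\mathcal X|\le K$ and put $p_\circ=p$.

Let $L=\lceil C_0\log(2dTNK)\rceil$ for a large universal constant $C_0$. The notation $\widetilde O$ hides powers of $L$. We call the problem *well conditioned* if $\mu=O(1)$ and $\nu=O(r_\circ)$. Our rates are expressed through

$$F_k(a)=\min\Big\{N,\ a+\sqrt{r_\circ N}+N\sqrt{\frac{d_\circ r}{(k+r)N+aT}}\Big\}.\tag{1}$$

## 3. RepElim: Representation Learning-Based Elimination for Linear Bandits

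RepElim alternates between random exploration and play on *active sets* $\mathcal X_t$, which contain the actions that may still be optimal for task $t$. The active sets differ across tasks and may span small subspaces, so their data need not identify $\Theta^\star$. We therefore linearize the model around one estimate from the exploration data. Further estimates bound the resulting error.

We begin with the designs used by the algorithm.

**Lemma 3.1.** Let $\mathcal H$ be a finite-dimensional Hilbert space of continuous functions on a compact set, with $\|h\|_\infty\le\gamma\|h\|_{\mathcal H}$. Let $\mathcal V\subseteq\mathcal H$ be a subspace of dimension at most $q$, where $q\ge1$. There is a design $\pi$ such that, for all $v\in\mathcal V$ and $h\in\mathcal H$,

$$\|v\|_\infty\le\sqrt{3q}\,\|v\|_\pi,\qquad \|h-\Pi h\|_\infty\le\sqrt3\,\gamma\,\mathrm{dist}_{\mathcal H}(h,\mathcal V),$$

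where $\Pi$ is the $L^2(\pi)$ projection onto $\mathcal V$.

*Proof.* Let $z(x)$ list a basis of $\mathcal V$, and let $\gamma f(x)$ list an orthonormal basis of $\mathcal H$. Then $\|f(x)\|\le1$. For a design with $Z=\mathbb E_\pi zz^\top$ invertible, put

$$\Gamma=\mathbb E_\pi[fz^\top]Z^{-1},\qquad \ell=\mathbb E_\pi\|f-\Gamma z\|^2\in[0,1],\qquad \Psi=\log\det Z+q\ell .$$

Write $a(x)=z^\top Z^{-1}z$ and $b(x)=\|f-\Gamma z\|^2$. Suppose that $a+qb>3q$ at some $x$. Replace $\pi$ by $(\pi+s\delta_x)/(1+s)$, where $s=1/(20q)$. The rank-one least squares update changes $\ell$ to $(\ell+sb/(1+sa))/(1+s)$. Hence $\Psi$ increases by at least

$$\log(1+sa)+\frac{qsb}{(1+s)(1+sa)}-2qs .$$

If $a\ge3q$, this is at least $\log1.15-0.1$. Otherwise, using $\log(1+sa)\ge sa/(1+sa)$, it is at least $0.15/(1.05\cdot1.15)-0.1$. Both numbers exceed $0.02$.

Since $\Psi$ is bounded above, the process stops with $a\le3q$ and $b\le3$ everywhere. Cauchy–Schwarz gives the first claim and $\|h-\Pi h\|_\infty\le\sqrt3\gamma\|h\|_{\mathcal H}$. Adding an element of $\mathcal V$ to $h$ does not change $h-\Pi h$, which gives the second claim. ∎

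Apply the lemma with $\mathcal V$ equal to all linear functions on $\mathcal X$, and mix the resulting design equally with $\rho$. This at most doubles $\nu$, and we keep the names $\rho,\nu$. After a linear change of coordinates we may assume

$$\Sigma_\rho=I_d,\qquad \|x\|^2\le6d\quad(x\in\mathcal X).$$

Suppose that task $t$ plays $m$ independent actions from a design $\pi$. Define the linear function $\widetilde\theta_t\in L^2(\pi)$ by $\langle h,\widetilde\theta_t\rangle_\pi=\frac1m\sum_i h(x_i)y_i$ for all linear $h$. Since $\mathbb E[y^2\mid x]\le2$,

$$\mathbb E\widetilde\theta_t=\theta_t^\star,\qquad \mathbb E\langle h,\widetilde\theta_t-\theta_t^\star\rangle_\pi^2\le\frac2m\|h\|_\pi^2.\tag{2}$$

A *batch* of size $m$ does this for every task with $\pi=\rho$. It produces a matrix $\widetilde\Theta=\Theta^\star+\Xi$ with independent columns $\frac1m\sum_i x_iy_i$.

The *median* of $L$ points in a normed space is the point among them that is the center of the smallest ball containing more than half of them. If $Y_1,\dots,Y_L$ are independent and $\mathbb E\|Y_i-y\|^2\le2g/m$, then

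$$\|\mathrm{median}(Y_1,\dots,Y_L)-y\|\le9\sqrt{g/m}\quad\text{with probability at least }1-e^{-L/8}.\tag{3}$$

Indeed, by Chebyshev's and Hoeffding's inequalities, more than half of the points lie within $2\sqrt{2g/m}$ of $y$ with this probability. The median then lies within three times that distance.

> **Algorithm 1: RepElim**
>
> 1. **Parameters:** horizon $N$ and exploration length $N_1$. Set $\mathcal X_t=\mathcal X$ for all $t$.
> 2. **Pilot.** Take a batch $\widetilde\Theta_0$ of size $N_0=\lceil64L^3\nu(1+d/T)\rceil$. Compute its rank-$r$ truncated SVD $U\Lambda V^\top$, and set $A=\Lambda^{-1}U^\top$.
> 3. **For** $m=1,2,4,\dots$, until $N$ rounds have been played:
>    - Use the confidence sets of Section 3.1 to compute reward estimates $\widehat f_t$ on $\mathcal X_t$ and error bounds $\epsilon_t$, as specified in Section 3.2.
>    - Keep in $\mathcal X_t$ the actions with $\widehat f_t(x)\ge\max_{\mathcal X_t}\widehat f_t-2\epsilon_t$.
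>
> **Subroutine Draw** (used in Section 3.1)
>
> 1. Take fresh batches $\widetilde\Theta_1,\dots,\widetilde\Theta_{L+1}$ of size $N_1$.
> 2. Set $B_0=0$ and $B_j=B_{j-1}+(I-B_{j-1}A)\widetilde\Theta_jV$ for $j=1,\dots,L$.
> 3. Obtain $\widehat B$ from $B_L$ by adding independent $\mathcal N(0,48/N_1)$ noise to each entry.
> 4. Obtain $\widehat W$ from $A\widetilde\Theta_{L+1}$ by adding independent $\mathcal N(0,12\nu/(N_1T))$ noise to each entry. Return $(\widehat B,\widehat W)$.

The regret bound below is trivial if $N_0$ or $N_1$ exceeds $N$, so we assume that neither does.

### 3.1. Construction of Confidence Sets

We first control the pilot and the draws.

**Lemma 3.2.** Fix $M\in\mathbb R^{T\times q}$ with $q\le d+T$. With probability at least $1-1/N$, a batch of size $m\le N$ satisfies $\|\Xi M\|\le L^{3/2}\|M\|\sqrt{(d+q)/m}$.

*Proof.* We use matrix Bernstein [18, Theorem 1.6]. If independent centered $d\times q$ matrices satisfy $\|S_i\|\le b$, $\|\sum\mathbb ES_iS_i^\top\|\le v$ and $\|\sum\mathbb ES_i^\top S_i\|\le v$, then

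$$\mathbb P\Big(\Big\|\sum S_i\Big\|\ge s\Big)\le(d+q)\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).$$

Assume $\|M\|=1$, and replace each $\eta$ by $\eta\mathbb 1\{|\eta|\le\sqrt L\}$. This changes the batch with probability at most $2NTe^{-L/2}$. It shifts the mean of the batch by at most $\sqrt{2T}e^{-L/4}$ in norm.

The $mT$ centered summands $\frac1m(xy-\mathbb E\,xy)e_t^\top M$ then satisfy the hypotheses with $v=4(d+q)/m$ and $b=10\sqrt{dL}/m$. Take $s$ to be half the claimed bound, and take $C_0$ large. ∎

With $M=I_T$, the lemma shows that $\|\Xi_0\|\le\frac18\sqrt{T/\nu}$ with probability at least $1-1/N$. We call such a pilot *successful*, and we condition on a successful pilot in this subsection.

For a random matrix $D$, define $\mathsf s(D)=\sup_{\|M\|_F=1}\mathbb E\langle M,D\rangle^2$. If $(M_1,M_2)$ is independent of $D$, then summing over entries gives

$$\mathbb E\|M_1DM_2\|_F^2\le\mathsf s(D)\,\mathbb E\big[\|M_1\|_F^2\|M_2\|_F^2\big].\tag{4}$$

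**Lemma 3.3.** Let $N_1\ge12\nu$. The pilot determines a factorization $\Theta^\star=BW$ with $\|We_t\|\le2\mu\sqrt{r/T}$ such that every draw has the following properties.

(a) The matrices $\widehat B$ and $\widehat W$ are independent, $\mathsf s(\widehat B-B)\le60/N_1$, and $\mathsf s(\widehat W-W)\le15\nu/(N_1T)$.

(b) For every fixed linear functional $\varphi$, we have $\mathbb P\big(\varphi(\widehat B\widehat W)\ge\varphi(\Theta^\star)\big)\ge1/81$.

*Proof.* Weyl's inequality gives $\|A\|\le\frac87\sqrt{\nu/T}$, so $\|A\|\|\Xi_0\|\le1/7$. Put $W=A\Theta^\star=V^\top-A\Xi_0$. Then $\|W\|\le8/7$ and $\|I-WV\|\le1/7$. Hence $W$ has rank $r$ and the same row space as $\Theta^\star$, which gives the bound on $We_t$. It also gives $\Theta^\star=BW$ with $B=\Theta^\star V(WV)^{-1}$. Since $\|\theta_t^\star\|\le1$, we have $\|B\|_F^2\le2T$.

Let $Q=I-BA$. We have $Q\Theta^\star=0$, $Q(I-UU^\top)=I-UU^\top$, and $UU^\top=\widetilde\Theta_0VA$. Therefore

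$$Q=(I-UU^\top)+Q\Xi_0VA,\qquad\text{so}\qquad\|Q\|\le7/6 .$$

The error $D_j=B_j-B$ obeys

$$D_j=D_{j-1}(I-WV)+(Q-D_{j-1}A)\Xi_jV .$$

The last term is conditionally centered, and $\mathsf s(\Xi_j)\le2/N_1$ by (2). For $\|M\|_F=1$, inequality (4) gives $\mathbb E\|M^\top D_{j-1}\|_F^2\le r\,\mathsf s(D_{j-1})$. Using $r\le T$ and $N_1\ge12\nu$, we obtain

$$\mathsf s(D_j)\le\frac{\mathsf s(D_{j-1})}{49}+\frac4{N_1}\Big(\|Q\|^2+r\|A\|^2\mathsf s(D_{j-1})\Big)\le\frac{\mathsf s(D_{j-1})}2+\frac{5.5}{N_1}.$$

Thus $\mathsf s(D_L)\le11/N_1+2^{1-L}T\le12/N_1$. Also $\mathsf s(A\Xi_{L+1})\le3\nu/(N_1T)$. Adding the Gaussian variances gives the bounds in (a). The two factors use different batches, so they are independent.

In any fixed unit direction, the error of either factor has the form $\xi+\tau g$. Here $\mathbb E\xi^2\le\tau^2/4$, and $g$ is an independent standard Gaussian. The error is therefore nonnegative with probability at least

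$$\mathbb P(|\xi|\le\tau)\,\mathbb P(g\ge1)\ge\tfrac34\cdot0.158>\tfrac19 .$$

Apply this to $\widehat W$, and then conditionally to $\widehat B$. With probability at least $1/81$, we get $\varphi(\widehat B\widehat W)\ge\varphi(B\widehat W)\ge\varphi(BW)$. ∎

We now describe one *call* to the confidence procedure. Its inputs are arbitrary designs $\pi_1,\dots,\pi_T$ and a sample size $m$. Let $\mathcal H_t\subseteq L^2(\pi_t)$ be the space of linear functions, and let $\mathcal H=\bigoplus_t\mathcal H_t$. A $d\times T$ matrix defines an element of $\mathcal H$ through its columns.

The call takes fresh draws $(\widehat B_i,\widehat W_i)$ for $i=0,\dots,L$. It also plays the designs for $Lm$ rounds to form independent estimates $\widetilde\theta^1,\dots,\widetilde\theta^L\in\mathcal H$ as in (2).

Let $\mathcal V_t\subseteq\mathcal H_t$ be spanned by the columns of $\widehat B_0$. Let $J_t$ project onto $\mathcal V_t^\perp$, and put $J=\bigoplus_tJ_t$. Thus $J_t\theta_t^\star$ is the part of task $t$ that the estimated representation misses. We estimate it using one of three orthogonal projectors $P$ on $\mathcal H$:

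- *Frozen:* $P=0$.
- *Pooled:* $P$ projects onto $\{J(D\widehat W_0):D\in\mathbb R^{d\times r}\}$.
- *Independent:* $P=J$.

For each choice, let $g_t$ be the trace of the $t$-th diagonal block of $P$, and define

$$c_t=\mathop{\mathrm{median}}_{i\le L}\,(P\widetilde\theta^i)_t,\qquad b_t(x)=\Big(\sum_{i=1}^L\big[\big((J-P)\widehat B_i\widehat W_i\big)_t(x)\big]^2\Big)^{1/2},$$

$$\omega_t=\|b_t\|_{\pi_t}+9\sqrt{g_t/m},\qquad \beta_t=\{\theta:\|J_t\theta-c_t\|_{\pi_t}\le\omega_t\}.\tag{5}$$

Each task keeps the choice with the smallest radius $\omega_t$.

In the finite setting we also form an interval for each $x$ in the support of $\pi_t$. Let $\chi_{t,x}\in\mathcal H$ represent evaluation, so that $\langle\chi_{t,x},h\rangle=h_t(x)$. Let $\bar P=I-J+P$, which is an orthogonal projector. Put

$$\widehat f_t(x)=\mathop{\mathrm{median}}_{i\le L}\,(\bar P\widetilde\theta^i)_t(x),\qquad \psi_t(x)=b_t(x)+9\|\bar P\chi_{t,x}\|/\sqrt m .$$

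The operator $\mathbb E_{x\sim\pi_t}[\chi_{t,x}\otimes\chi_{t,x}]$ is the projector onto $\mathcal H_t$. Hence $\mathbb E_{\pi_t}\|\bar P\chi_{t,x}\|^2\le r+g_t$, and

$$\|\psi_t\|_{\pi_t}\le\omega_t+9\sqrt{r/m}.\tag{6}$$

**Theorem 3.4.** Let Assumptions 2.1–2.3 hold and let $N_1\ge12\nu$. Condition on a successful pilot and on everything before the call, including its designs.

With probability at least $1-12TKe^{-L/81}$, we have $\theta_t^\star\in\beta_t$ for every task. In the finite setting, on the same event, $|x^\top\theta_t^\star-\widehat f_t(x)|\le\psi_t(x)$ for all $t$ and all $x$ in the support of $\pi_t$.

Moreover, every fixed set $S$ of $k$ tasks satisfies

$$\frac1k\sum_{t\in S}\mathbb E\omega_t\le C\sqrt L\,\min\Bigg\{\mu\sqrt{\frac{dr}{N_1T}},\ \sqrt{\frac{dr}{k}\Big(\frac1m+\frac{\nu}{N_1^2}\Big)},\ \sqrt{\frac dm}\Bigg\}.\tag{7}$$

*Proof.* We start with coverage. Condition on draw $0$, which fixes $J$ and the three projectors. For each projector,

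$$J_t\theta_t^\star-c_t=\big((J-P)\Theta^\star\big)_t+\big[(P\Theta^\star)_t-c_t\big].$$

By (2) and independence across tasks, the covariance of $\widetilde\theta^i$ is at most $(2/m)I$. So $(P\widetilde\theta^i)_t$ has mean squared error at most $2g_t/m$. By (3), the second term has norm at most $9\sqrt{g_t/m}$, except with probability $e^{-L/8}$.

If the first term is nonzero, let $h$ be the unit vector in its direction, and put

$$\varphi(M)=\big\langle h,((J-P)M)_t\big\rangle_{\pi_t}.$$

This functional does not depend on draws $1,\dots,L$. By Lemma 3.3(b), except with probability $e^{-L/81}$, some $i\ge1$ satisfies

$$\big\|((J-P)\Theta^\star)_t\big\|_{\pi_t}=\varphi(\Theta^\star)\le\varphi(\widehat B_i\widehat W_i)\le\|b_t\|_{\pi_t}.$$

The intervals are handled in the same way. The estimate $(\bar P\widetilde\theta^i)_t(x)$ has variance at most $2\|\bar P\chi_{t,x}\|^2/m$. Since $I-\bar P=J-P$, its bias has magnitude $|((J-P)\Theta^\star)_t(x)|$. Apply Lemma 3.3(b) to $\varphi(M)=\pm((J-P)M)_t(x)$, with the sign that makes $\varphi(\Theta^\star)\ge0$. A union bound over tasks, actions and projectors proves the coverage claims.

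We next bound the radii, now averaging over draw $0$ as well. Put $\Delta_i=\widehat B_i-\widehat B_0$. Then $\mathsf s(\Delta_i)\le240/N_1$, and $\mathrm{Tr}\,\Sigma_{\pi_t}\le6d$. By (4), every random $w\in\mathbb R^r$ independent of $\Delta_i$ satisfies

$$\mathbb E\|\Delta_iw\|_{\pi_t}^2\le\frac{Cd}{N_1}\,\mathbb E\|w\|^2.\tag{8}$$

For the frozen projector, $g_t=0$ and $J(\widehat B_i\widehat W_i)=J(\Delta_i\widehat W_i)$. Lemma 3.3 and $N_1\ge12\nu$ give $\mathbb E\|\widehat W_ie_t\|^2\le C\mu^2r/T$. By (8), $\mathbb E\omega_t^2\le CL\mu^2dr/(N_1T)$.

For the pooled projector, $\sum_tg_t=\mathrm{rank}\,P\le dr$. Write

$$\widehat B_i\widehat W_i=\widehat B_0\widehat W_i+\Delta_i\widehat W_0+\Delta_i(\widehat W_i-\widehat W_0).$$

The orthogonal projector $J-P=(I-P)J$ annihilates the first two terms. Also $\mathbb E\|(\widehat W_i-\widehat W_0)e_t\|^2\le60r\nu/(N_1T)$. By (8),

$$\mathbb E\sum_t\|b_t\|_{\pi_t}^2\le\sum_{i=1}^L\sum_t\mathbb E\|\Delta_i(\widehat W_i-\widehat W_0)e_t\|_{\pi_t}^2\le\frac{CL\,dr\,\nu}{N_1^2}.$$

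Hence $\mathbb E\sum_t\omega_t^2\le CL\,dr(1/m+\nu/N_1^2)$. Cauchy–Schwarz over $S$ gives the second bound in (7).

For the independent projector, $b_t=0$ and $g_t\le d$. The selected radius is at most each of the three radii, which proves (7). ∎

**Remark:** Pooling moves linearization error from one task to another, and its size is controlled a priori only in total. The observable quantity $b_t$ identifies the tasks that receive it. Every task therefore gets a valid set, while the expected squared radii sum to $\widetilde O(dr/m)$ once $N_1^2\ge\nu m$.

### 3.2. Regret Analysis

It remains to specify $\widehat f_t$ and $\epsilon_t$ in phase $m$.

*General setting.* Use Lemma 3.1 to choose $\pi_t$ on $\mathcal X_t$ with $\sup_{\mathcal X_t}|h|\le\sqrt{3d}\|h\|_{\pi_t}$ for all linear $h$. Make one call with these designs.

Apply Lemma 3.1 again, to $\mathcal V_t\subseteq\mathcal H_t$ with $q=r$ and $\gamma=\sqrt{3d}$. This gives a design $\pi_t'$ and a projection $\Pi_t$. Play $\pi_t'$ for $Lm$ rounds, form $L$ estimates as in (2), and project them onto $\mathcal V_t$. Let $v_t$ be their median in $L^2(\pi_t')$. Set

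$$\widehat f_t=v_t+c_t-\Pi_tc_t,\qquad \epsilon_t=16r/\sqrt m+3\sqrt d\,\omega_t .$$

*Finite setting.* Mark all actions of $\mathcal X_t$ as unresolved, and make $\lfloor\log_2K\rfloor+1$ calls. In each call, $\pi_t$ is uniform on the unresolved actions, or on $\mathcal X_t$ if none remain. An unresolved action becomes resolved, and its estimate $\widehat f_t(x)$ is recorded, when

$$\psi_t(x)\le2\omega_t+18\sqrt{r/m}.$$

By (6) and Markov's inequality, each call resolves at least half of the remaining actions. So all actions are resolved by the end. Let $\epsilon_t$ be the largest threshold used.

**Theorem 3.5.** Let Assumptions 2.1–2.3 hold and let $N_1\ge\max\{12\nu,\sqrt{\nu N}\}$. In either setting, RepElim satisfies, for all $k\le T$,

$$G_k=\widetilde O\Bigg(N_1+\frac{\nu d}{T}+\sqrt{r_\circ N}+\mu N\sqrt{\frac{d_\circ r}{(k+r)N+N_1T}}\Bigg).$$

If the problem is well conditioned, then for every $a\ge0$ the choice $N_1=\lceil\max\{a,12\nu,\sqrt{\nu N}\}\rceil$ gives $G_k=\widetilde O(F_k(a))$ for all $k$.

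*Proof.* For the analysis, continue the algorithm until all phases with $m\le N$ are complete. These phases cover the first $N$ rounds. There are at most $L$ phases, each with at most $L$ calls.

We first show that, except with probability $2/N$, every phase has

$$|x^\top\theta_t^\star-\widehat f_t(x)|\le\epsilon_t\qquad\text{for all }t\text{ and all }x\in\mathcal X_t.\tag{9}$$

In the finite setting this follows from Theorem 3.4. In the general setting,

$$\theta_t^\star-\widehat f_t=(\Pi_t\theta_t^\star-v_t)+(I-\Pi_t)(\theta_t^\star-c_t).$$

By (2), (3) and Lemma 3.1, the first term is at most $\sqrt{3r}\cdot9\sqrt{r/m}\le16r/\sqrt m$ in magnitude on $\mathcal X_t$. Since $c_t\in\mathcal V_t^\perp$, the inclusion $\theta_t^\star\in\beta_t$ gives $\mathrm{dist}_{\mathcal H_t}(\theta_t^\star-c_t,\mathcal V_t)\le\omega_t$. Lemma 3.1 then bounds the second term by $3\sqrt d\,\omega_t$. Including the pilot, the total failure probability is at most $1/N+13L^2TKe^{-L/81}\le2/N$.

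Under (9), optimal actions are never removed, and every action that survives phase $m$ has gap at most $4\epsilon_{t,m}$. Phase $m$ uses at most $L(L+1)^2N_1$ exploration rounds and at most $L^2m$ rounds on the active sets. Every gap is at most $2$, so the failure event contributes at most $4$ to $R_t$. Consequently,

$$R_t\le C\Big(N_0+L^4N_1+L^2\sum_m m\,\mathbb E[\epsilon_{t,m}\mid\text{successful pilot}]\Big).\tag{10}$$

In both settings,

$$\epsilon_{t,m}\le C\sqrt{r_\circ/m}+C\sqrt{d_\circ/d}\sum_{\text{calls in phase }m}\omega_t .$$

Since $m\le N$, we have $\nu/N_1^2\le1/m$. So (7) gives, for each call and each set $S$ of $k$ tasks,

$$\frac mk\sum_{t\in S}\mathbb E\omega_t\le C\sqrt L\,\mu N\sqrt{\frac{dr}{\max\{N_1T,\ kN,\ rN\}}}.$$

Averaging (10) over $S$ proves the first claim.

For the second claim, use $G_k\le2N$ and assume $a\le N$. We have $\min\{N,\nu\}\le\sqrt{\nu N}=O(\sqrt{r_\circ N})$. Since $\nu d=O(d_\circ r)$, we also have $\min\{N,\nu d/T\}=O(\sqrt{d_\circ rN/T})$. The last term of (1) absorbs this quantity, because $(k+r)N+aT\le3NT$. ∎

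**Remark:** RepElim uses one SVD, linear projections, and the ascent in Lemma 3.1. Started from a greedy maximum-volume basis, that ascent takes $O(q\log2q)$ steps. Hence the running time is polynomial in $d,T,N$ and $|\mathcal X|$ whenever $\mathcal X$ is finite. For infinite sets, each step maximizes a quadratic form over an active set, as in single-task optimal design, and we make no running-time claim.

The bound for $G_1$ needs only the frozen and independent projectors. With these two, all draws can be made at the start, and the tasks never share data again.

The next result covers action sets, such as the unit ball, on which a good exploration design is not known in advance.

**Proposition 3.6.** Let Assumptions 2.1 and 2.2 hold. Suppose that, for a known $\kappa$, every unit vector $u$ in the row space of $\Theta^\star$ satisfies

$$\max_{x\in\mathcal X}|x^\top\Theta^\star u|\ge\kappa^{-1}\sqrt{T/r}.$$

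Then one can take $\mu=\kappa$. With probability at least $1-4/N$, a design with $\nu=12\kappa^2r^2$ can be found in $\widetilde O\big(1+\kappa^2dr\sqrt{d(d+T)}/T\big)$ rounds, provided these fit in the horizon.

*Proof.* Let $u$ be the projection of $e_t$ onto the row space. Then $\Theta^\star u=\theta_t^\star$, so $\|u\|\le\kappa\sqrt{r/T}$.

By Lemma 3.1, choose a design and coordinates in which its second moment is $I$ and $\|x\|^2\le3d$. Take two batches of size $m$ from this design. Let $V_\star$ be an orthonormal basis of the row space, and put $\bar\Xi=(\Xi_1+\Xi_2)/2$ and $Y=(\Theta^\star+\bar\Xi)V_\star$. Writing $\mathrm{sym}$ for the symmetric part,

$$\mathrm{sym}(\widetilde\Theta_1\widetilde\Theta_2^\top)=YY^\top+E,\qquad E=\mathrm{sym}(\Xi_1\Xi_2^\top)-\bar\Xi V_\star V_\star^\top\bar\Xi^\top .$$

Apply Lemma 3.2 to $\Xi_1V_\star$, to $\Xi_2V_\star$, to $\Xi_2$, and conditionally to $\Xi_1\Xi_2^\top$. Both $\|E\|$ and $\|\bar\Xi V_\star\|^2$ are then at most $CL^3\sqrt{d(d+T)}/m$.

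Let $\mathcal V$ be the top-$r$ eigenspace of $YY^\top+E$, and let $P_\perp$ project onto $\mathcal V^\perp$. By Weyl's inequality, the remaining eigenvalues are at most $\|E\|$. Hence $\|P_\perp Y\|^2\le2\|E\|$. For $m$ of the stated order,

$$\|P_\perp\Theta^\star\|\le\sqrt{2\|E\|}+\|\bar\Xi V_\star\|\le\frac1{6\kappa}\sqrt{\frac T{dr}}.$$

Lemma 3.1 for $\mathcal V\subseteq\mathbb R^d$ gives a design $\rho$ with $\|h\|_\infty\le\sqrt{3r}\|h\|_\rho+3\sqrt d\|P_\perp h\|$ for all linear $h$. Taking $h=\Theta^\star u$ for a unit vector $u$ in the row space yields $\|\Theta^\star u\|_\rho^2\ge T/(12\kappa^2r^2)$. ∎

For $\kappa=O(1)$ and $N\ge dr$, this cost, capped at $N$, is absorbed by $F_k(a)$ in the general setting. The hypothesis holds for diverse tasks, meaning $\sigma_r(\Theta^\star)\ge c\sqrt{T/r}$, whenever $\mathrm{conv}(\mathcal X\cup-\mathcal X)$ contains a ball of constant radius.

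## 4. Lower Bound

We use one construction for both settings. In the general setting, let $\mathcal U_p=\{\pm1\}^p$. In the finite setting, let $\mathcal U_p=\{\pm f_0,\dots,\pm f_{p-1}\}$, where the $f_i$ are the orthogonal rows of the Hartley matrix:

$$f_i(j)=\cos(2\pi ij/p)+\sin(2\pi ij/p),\qquad 0\le i,j<p .$$

In both cases, $\mathcal U_p$ is symmetric, it contains the all-ones vector $\mathbf 1$, and its uniform distribution is isotropic. Its elements satisfy $\|u\|^2=p$ and $\|u\|_\infty\le\sqrt2$. If $\phi=\varepsilon u/p$ with $u\in\mathcal U_p$, then $\max_{v\in\mathcal U_p}v^\top\phi=\varepsilon$.

**Lemma 4.1.** Let $\phi=\varepsilon u/p$ with $u$ uniform on $\mathcal U_p$. Suppose that a procedure makes at most $M$ adaptive measurements $v^\top\phi+\mathcal N(0,1)$ with $v\in\mathcal U_p$, and outputs $\bar v\in\mathrm{conv}\,\mathcal U_p$. Then $\mathbb E\,\bar v^\top\phi\le\varepsilon^2\sqrt{M/p_\circ}$.

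*Proof.* This is the standard change-of-measure argument. On the cube, flipping $u_i$ changes each mean by $2\varepsilon/p$. By Pinsker's inequality, the two laws are within total variation $\varepsilon\sqrt M/p$. Hence $\mathbb E\,\bar v_iu_i\le\varepsilon\sqrt M/p$, and summing over $i$ gives the claim.

In the finite setting, let $M_i$ be the expected number of measurements at $\pm f_i$ when $\phi=0$. The laws for $u=f_i$ and $u=-f_i$ are each within total variation $\varepsilon\sqrt{M_i}/2$ of the law for $\phi=0$. Since $|\bar v^\top f_i|\le p$,

$$\mathbb E\,\bar v^\top\phi\le\frac\varepsilon p\sum_i\varepsilon\sqrt{M_i}\le\varepsilon^2\sqrt{M/p}.\qquad∎$$

**Theorem 4.2.** Let $d,T\ge2r$, $\mu\ge2$ and $\nu\ge64r$. In the finite setting, let $K\ge2d$. For any algorithm, let $\bar G_k$ be the supremum of $G_k$ over instances satisfying Assumptions 2.1–2.3. Then

$$\bar G_k\ge c\,F_k(\bar G_T)\qquad\text{for all }k\le T.$$

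*Proof.* Put $a=\bar G_T$ and use standard Gaussian noise. Monotonicity gives $\bar G_k\ge a$. It remains to obtain the other two terms of (1), each capped at $N$.

*The shared term.* Let $p=d-r\ge d/2$ and

$$\mathcal X=\{(u,0):u\in\mathcal U_r\}\cup\{(-2\cdot\mathbf 1,v):v\in\mathcal U_p\}.$$

Let $\rho$ be uniform on the first part, and call the actions in the second part *special*. Put

$$q=\max\{1,\lfloor k/r\rfloor\},\qquad M=qN+8aT/r,\qquad \varepsilon=\tfrac14\min\{1,\sqrt{p_\circ/M}\}.$$

Draw $\phi_1,\dots,\phi_r$ independently as in Lemma 4.1. Split the tasks into $r$ classes of size at least $\lfloor T/r\rfloor$. In class $j$, give $q$ *minority* tasks the parameter $(-e_j/4,\phi_j)$. Give the remaining *majority* tasks the negative of this parameter.

The rank is $r$, and all mean rewards lie in $[-1,1]$. The first $r$ rows of $\Theta^\star$ form a matrix $W_0$ with

$$W_0W_0^\top\succeq\frac T{64r}I,\qquad\|W_0e_t\|\le\frac14.\tag{11}$$

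Since $W_0$ has the same row space as $\Theta^\star$, this gives Assumption 2.3 with $\nu=64r$ and $\mu=2$.

A majority task earns $1/4$ from $(\mathbf 1,0)$ and at most $-1/4$ from a special action. Let $Z_j$ count the special actions played by the majority of class $j$. The total regret is at most $aT$ on every instance, so $\sum_j\mathbb EZ_j\le2aT$. Markov's inequality gives

$$\frac1r\sum_j\mathbb P(Z_j>8aT/r)\le\frac14.\tag{12}$$

A minority task in class $j$ earns $1/2+v^\top\phi_j$ from a special action and less than $1/2$ otherwise. Let $\bar v_j$ be the average of the last $p$ coordinates of the $qN$ actions played by these tasks. Their average regret is at least $N(\varepsilon-\mathbb E\,\bar v_j^\top\phi_j)$.

Only the special actions played in class $j$ have rewards that depend on $\phi_j$. Each such reward can be generated from one measurement in Lemma 4.1, and all other rewards can be simulated. Run the algorithm in this way. Stop with output $0$ just before $Z_j$ would exceed $8aT/r$, and otherwise output $\bar v_j$. This uses at most $M$ measurements, so

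$$\mathbb E\,\bar v_j^\top\phi_j\le\varepsilon/4+\varepsilon\,\mathbb P(Z_j>8aT/r).$$

By (12), the $rq$ minority tasks have average regret at least $N\varepsilon/2$ on some instance. Since $rq\ge k/2$, that instance has $G_k\ge N\varepsilon/4$. Finally, $rM\le(k+r)N+8aT$, so

$$\bar G_k\ge c\min\Big\{N,\ N\sqrt{\frac{d_\circ r}{(k+r)N+aT}}\Big\}.$$

*The task-specific term.* Replace the special actions by $(0,v)$ for $v\in\mathcal U_{d-r}$. Give $\lceil T/2\rceil$ tasks the parameters $(e_j/4,0)$, spread evenly over $j\le r$. Give the other tasks parameters $(\phi_t,0)$, drawn independently as in Lemma 4.1 with $p=r$ and $\varepsilon=\frac14\min\{1,\sqrt{r_\circ/N}\}$. Condition (11) still holds.

Only the $N$ rewards of task $t$ depend on $\phi_t$. By Lemma 4.1, each of these $\lfloor T/2\rfloor\ge T/3$ tasks has regret at least $3N\varepsilon/4$ on average over the prior. Therefore $\bar G_k\ge\bar G_T\ge c\min\{N,\sqrt{r_\circ N}\}$. Averaging the three lower bounds completes the proof. ∎

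**Corollary 4.3.** Consider the class in Theorem 4.2 with $\mu=O(1)$ and $\nu=O(r_\circ)$.

(a) For every algorithm, there is one value of $N_1$ for which RepElim has $G_k=\widetilde O(\bar G_k)$ for all $k$ and on all instances.

(b) Up to logarithmic factors, the minimax value of $G_k$ is

$$\min\Big\{N,\ \sqrt{r_\circ N}+\min\Big\{\sqrt{\frac{d_\circ rN}{k+r}},\ \Big(\frac{d_\circ rN^2}{T}\Big)^{1/3}\Big\}\Big\}.$$

(c) Suppose that an algorithm guarantees $G_1\le R$, where $R\le c_1\min\{N,\sqrt{d_\circ N}\}$ for a small universal constant $c_1$. Then its worst-case total regret is $\Omega(d_\circ rN^2/R^2)$, and in particular $\Omega(rN)$.

*Proof.* For (a), use Theorem 3.5 with $a=\bar G_T$. For (b), the two theorems identify the minimax value with $\inf_aF_k(a)$. Up to constants, the infimum is attained at $a=0$ or at $a=(d_\circ rN^2/T)^{1/3}$.

For (c), Theorem 4.2 with $k=1$ gives $2rN+T\bar G_T\ge c\,d_\circ rN^2/R^2$. If $c_1$ is small, then $2rN$ is at most half of the right side. ∎

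**Remark:** The denominator in (1) counts useful samples. A group of $k$ tasks can collect $kN$ of them from its own near-optimal actions, and the other tasks can donate about $aT$ more. Part (c) shows that an exploration cost linear in $N$, as in the sample condition of [1], is unavoidable for any method that improves the rate of every task.

The average and the worst task also need different numbers of tasks. In the general setting with $d\gg r$ and $N\gg r^2$, the average task reaches the known-representation rate $r\sqrt N$ once $T$ is of order $d^2/r$. For every task to reach it, $T$ must be of order $d^2\sqrt N/r^2$, which grows with the horizon.

## 5. Conclusion

We characterized, up to logarithmic factors, how the benefit of a well-conditioned shared representation can be distributed among linear bandit tasks. One algorithm, indexed by its exploration length, attains all optimal trade-offs between worst-task, group and total regret. Exploring once and then freezing the representation is minimax optimal for the worst task, while pooling the later data gives the optimal rates for larger groups. The results assume a fixed common action set and task diversity, and we have not optimized constants or logarithmic factors. We leave open the corresponding characterization for changing action sets or ill-conditioned tasks.
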